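# RANK OF PRODUCTS OF TENSORS OF ℓ-OUT-OF-k FUNCTIONS: THE PRICE OF EXACT DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

A rank-one decomposition of an ℓ-out-of-k table can be made shorter by accepting an approximation error. We determine what exactness costs when many tables are decomposed together. For arbitrary nonzero symmetric tensors with binary indices, of complex ranks $R_i$ and border ranks $r_i$, the complex rank of the tensor product is exactly $r_1\cdots r_n\,(1+\sum_i (R_i-r_i)/r_i)$. For fixed $\ell\ge1$ and $k\ge 2\ell+(\ell+1)\lfloor \ell/2\rfloor$, the real rank of the $n$-th power of the ℓ-out-of-k tensor equals the complex rank up to a relative error exponentially small in $n$. This holds although the real and complex symmetric ranks of one such tensor differ when $\ell\ge2$. If the tables share parents, the worst-case complex rank stays asymptotically the same, provided that the number of children of each parent is small compared with both $\ell$ and $k-2\ell$.

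*Keywords:* Bayesian networks, probabilistic inference, tensor rank, border rank, real rank, tensor product

*Classification:* 15A69, 68T37, 14N07

## 1. INTRODUCTION

A conditional probability table of rank $r$ can be replaced by a hidden variable with $r$ states, which avoids connecting all its parents to each other [15]. Vomlel [16] studied this replacement for the tensor $\boldsymbol A(\ell,k)$, which equals one when exactly $\ell$ of its $k$ binary arguments equal one and is zero otherwise. For $1\le\ell\le k/2$ this tensor has border rank $\ell+1$ [16, 17], complex rank $k-\ell+1$ [7], and real symmetric rank $k$ [4]. In the experiments of [16], approximate decompositions with $\ell+1$ terms gave large savings but sometimes large errors. The paper closes by asking for decompositions that avoid these errors, possibly with a smaller saving.

A network contains many such tables, and they need not be decomposed one at a time. The length of the best exact joint decomposition is the rank of their product. Rank is not multiplicative under the tensor product [9]. For instance, two copies of $\boldsymbol A(1,3)$ have rank eight [8]. Upper bounds are known for products of tensors with $\ell=1$, called W states [1, 5], and for two factors with general $\ell$ [12]. We know of no earlier formula for products of general ℓ-out-of-k tensors over either field.

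Over the complex numbers we solve the problem for all tables that depend only on the number of ones among binary parents. If nonzero tensors $\boldsymbol F_i$ of this kind have ranks $R_i$ and border ranks $r_i$, then

$$
\operatorname{rank}(\boldsymbol F_1\otimes\dots\otimes\boldsymbol F_n)=r_1\cdots r_n\Big(1+\sum_{i=1}^n\frac{R_i-r_i}{r_i}\Big).\tag{1}
$$

Thus the relative gaps between rank and border rank add up. An optimal decomposition is given by an explicit formula.

Over the real numbers one might expect (1) to hold with $R_i=k$ for the tensors $\boldsymbol A(\ell,k)$. We prove that this is an upper bound, but it is not the truth. For $k\ge2\ell+(\ell+1)\lfloor\ell/2\rfloor$, the ratio of the real to the complex rank of $\boldsymbol A(\ell,k)^{\otimes n}$ tends to one exponentially fast.

Section 2 recalls the facts about symmetric tensors that we need. Sections 3 and 4 prove the two inequalities in (1). Section 5 treats real decompositions, and Section 6 treats noise, shared parents, and parents with several states. Section 7 returns to probabilistic inference, and Section 8 lists what remains open.

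## 2. PRELIMINARIES

We call the index positions of a tensor its modes. The factors of a tensor product have disjoint sets of modes. We write $\operatorname{rank}$, $\operatorname{srank}$ and $\operatorname{brank}$ for the rank, symmetric rank and border rank over $\mathbb C$, and $\operatorname{rank}_{\mathbb R}$ for the rank over $\mathbb R$.

**Definition 2.1.** A tensor $\boldsymbol F:\{0,1\}^k\to\mathbb C$ is symmetric if its entries have the form $\boldsymbol F_{i_1,\dots,i_k}=f_{i_1+\dots+i_k}$. A decomposition of a product of symmetric tensors is blockwise symmetric if each term is a multiple of some $v_1^{\otimes k_1}\otimes\dots\otimes v_n^{\otimes k_n}$.

Let $P_d$ be the space of forms of degree $d$ in $X,Y$. We identify $\boldsymbol F$ with the linear functional on $P_k$ given by $\boldsymbol F(X^{k-j}Y^j)=f_j$. Contracting the modes with linear forms $L_1,\dots,L_k$ then gives $\boldsymbol F(L_1\cdots L_k)$, and $v^{\otimes k}$ is evaluation at $v$. The apolar ideal $I$ of $\boldsymbol F$ has components

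$$
I_d=\{\varphi\in P_d:\ \boldsymbol F(\varphi\psi)=0\text{ for all }\psi\in P_{k-d}\},
$$

with $I_d=P_d$ for $d>k$.

**Proposition 2.2** (Sylvester; see [13, Section 1.3] and [11])**.** Let $\boldsymbol F\neq0$ be symmetric.

(a) The ideal $I$ is generated by two coprime forms $g$ and $G$ of degrees $r$ and $k+2-r$, where $r\le k+2-r$.

(b) Let $v_1,\dots,v_d$ be pairwise nonproportional vectors, $d\le k+1$. Then $\boldsymbol F$ is a linear combination of the $v_j^{\otimes k}$ if and only if the nonzero form of degree $d$ vanishing at these vectors lies in $I$.

(c) If $I_r$ contains a form without repeated factors, then $\operatorname{srank}\boldsymbol F=r$. Otherwise $\operatorname{srank}\boldsymbol F=k+2-r$.

We call $e=\operatorname{srank}\boldsymbol F-r$ the excess of $\boldsymbol F$. If $e>0$, then $e=k+2-2r$ and $g$ has a repeated linear factor. Below, $\boldsymbol F_1,\dots,\boldsymbol F_n$ are nonzero symmetric tensors with parameters $k_i,r_i,e_i$.

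**Example 2.3.** For $\boldsymbol A(\ell,k)$ with $1\le\ell\le k/2$ we have $I=(Y^{\ell+1},X^{k-\ell+1})$. Hence $r=\ell+1$ and $e=k-2\ell$. The case $\ell>k/2$ follows by exchanging the two states.

## 3. LOWER BOUND OF THE RANK OF PRODUCTS

We contract the modes one after another and count the terms that each step forces. The argument adapts the colon ideal method of [6] to decompositions without symmetry. A single step is also closely related to the rank formula for matrix pencils [14].

For a tensor $\boldsymbol T$ and a set $S$ of modes, let $M_S$ be the span of the tensors obtained by contracting every mode in $S$ with a covector. Its dimension is the rank of the corresponding matrix flattening. A covector $y$ on a mode $j\notin S$ defines a linear map $y:M_S\to M_{S\cup\{j\}}$.

**Definition 3.1.** Let $y_1,\dots,y_s$ be an ordered basis of covectors on mode $j$, and let

$$
K_\nu=\{m\in M_S:\ y_1m=\dots=y_{\nu-1}m=0\}.
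$$

The defect of the step from $S$ to $S\cup\{j\}$ is the codimension of $\sum_\nu y_\nu K_\nu$ in $M_{S\cup\{j\}}$.

**Lemma 3.2.** Start from a set $S_0$ and add modes one at a time, with defects $\delta_1,\dots,\delta_t$. Then

$$
\operatorname{rank}\boldsymbol T\ge\dim M_{S_0}+\delta_1+\dots+\delta_t .
$$

*Proof.* Let $\boldsymbol T=\sum_{p=1}^R\bigotimes_j a_{p,j}$ with all vectors nonzero. Regard a covector $y$ on mode $j$ as the function $p\mapsto y(a_{p,j})$. Let $V_S\subseteq\mathbb C^R$ be spanned by the products of such functions, with one factor from each mode of $S$. The map

$$
\pi_S(\varphi)=\sum_p\varphi(p)\bigotimes_{j\notin S}a_{p,j}
$$

sends $V_S$ onto $M_S$ and satisfies $\pi_{S\cup\{j\}}(y\varphi)=y\,\pi_S(\varphi)$.

Consider one step and put $N_\nu=\{\varphi\in V_S: y_1\varphi=\dots=y_{\nu-1}\varphi=0\}$. Then $N_1=V_S$, and $N_{s+1}=0$ because no $a_{p,j}$ is zero. Functions in $y_\nu N_\nu$ are supported on those $p$ for which $y_\nu$ is the first basis covector that does not vanish at $a_{p,j}$. These sets are disjoint for different $\nu$. Therefore the sum $W=\sum_\nu y_\nu N_\nu$ is direct, and

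$$
\dim W=\sum_\nu(\dim N_\nu-\dim N_{\nu+1})=\dim V_S .
$$

Since $\pi_S(N_\nu)\subseteq K_\nu$, the space $V_{S\cup\{j\}}/W$ maps onto $M_{S\cup\{j\}}/\sum_\nu y_\nu K_\nu$. So the step increases $\dim V_S$ by at least its defect. This dimension starts at no less than $\dim M_{S_0}$ and never exceeds $R$. □

**Theorem 3.3** (Lower bound of the rank)**.**

$$
\operatorname{rank}\bigotimes_i\boldsymbol F_i\ \ge\ \prod_i r_i+\sum_i e_i\prod_{j\ne i}r_j .
$$

*Proof.* For one factor, contractions in $d$ modes span a space isomorphic to $Q_d=P_d/I_d$, and a further contraction is multiplication by a linear form. For $r-1\le d\le k+1-r$, Proposition 2.2(a) shows that $I_d$ consists of the multiples of $g$. Hence $\dim Q_d=r$ in this range.

Suppose $e>0$, and choose a basis $y,x$ of linear forms with $y^2\mid g$. Let $r-1\le d\le k-r$. Every element of $I_{d+1}$ is divisible by $y$, so $yQ_d$ has codimension one in $Q_{d+1}$. If $y\varphi\in I_{d+1}$, then $y$ divides $\varphi$, so the class of $x\varphi$ lies in $yQ_d$. Each of these $e$ steps therefore has defect one.

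In the product, let $S_0$ contain $r_i-1$ modes of each factor, so that $\dim M_{S_0}=\prod r_i$. Perform the $e_i$ steps of each factor in turn. Throughout, $M_S$ is the tensor product of the spaces of the individual factors, and these have dimensions $r_j$. A step in factor $i$ acts as the identity on the other factors. Its defect is thus $\prod_{j\neq i}r_j$, and Lemma 3.2 applies. □

## 4. OPTIMAL DECOMPOSITIONS OF PRODUCTS

Interpolation turns approximate decompositions into exact ones [3, 9]. To meet the lower bound we interpolate rational functions whose residues have rank one. The resulting identity extends the one given for powers of $\boldsymbol A(1,3)$ in [1, Theorem 3.3].

**Lemma 4.1.** Let $r\le k$, $g\in I_r$, and $\boldsymbol F=\sum_{j=1}^{t+r}c_jv_j^{\otimes k}$ with pairwise nonproportional $v_j$. Assume $g(v_j)\ne0$ for $j\le t$. Let $h$ be a nonzero form of degree $r$ vanishing at the last $r$ vectors. Put $w_j=h(v_j)/g(v_j)$ and

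$$
\boldsymbol F(w)=\boldsymbol F+\sum_{j=1}^t\frac{c_jw_j}{w-w_j}\,v_j^{\otimes k}.
$$

If $w\notin\{w_1,\dots,w_t\}$ and $h-wg$ has $r$ distinct roots, then $\boldsymbol F(w)$ is a linear combination of the $k$-th tensor powers of these roots.

*Proof.* For $\psi\in P_{k-r}$, the value of $\boldsymbol F(w)$ on $(h-wg)\psi$ is

$$
\boldsymbol F(h\psi)-\sum_{j\le t}c_jh(v_j)\psi(v_j)=0 .
$$

Apply Proposition 2.2(b). □

**Lemma 4.2.** Let $\boldsymbol F_i(w)=\boldsymbol F_i+\sum_{j=1}^{t_i}\boldsymbol B_{ij}/(w-w_{ij})$, where different factors have no $w_{ij}$ in common. If $w_0$ differs from all $w_{ij}$, then

$$
\bigotimes_i\boldsymbol F_i=\bigotimes_i\boldsymbol F_i(w_0)+\sum_{i,j}\frac{\boldsymbol F_1(w_{ij})\otimes\dots\otimes\boldsymbol B_{ij}\otimes\dots\otimes\boldsymbol F_n(w_{ij})}{w_{ij}-w_0},\tag{2}
$$

where $\boldsymbol B_{ij}$ stands in position $i$.

*Proof.* The function $\bigotimes_i\boldsymbol F_i(w)$ has only simple poles, and its value at infinity is $\bigotimes_i\boldsymbol F_i$. Evaluate its partial fraction expansion at $w_0$. □

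**Theorem 4.3** (Rank of a product)**.** For all nonzero symmetric tensors $\boldsymbol F_i:\{0,1\}^{k_i}\to\mathbb C$,

$$
\operatorname{brank}\bigotimes_i\boldsymbol F_i=\prod_ir_i,\qquad
\operatorname{rank}\bigotimes_i\boldsymbol F_i=\Big(1+\sum_i\frac{e_i}{r_i}\Big)\prod_ir_i .
$$

The rank is attained by a blockwise symmetric decomposition.

*Proof.* If $e_i=0$, let $\boldsymbol F_i(w)=\boldsymbol F_i$. Otherwise take a symmetric decomposition with $r_i+e_i$ terms. The form vanishing at its vectors has no repeated factor, so it is not a multiple of $g$. It can therefore serve as the second generator of $I$, and it is coprime to $g$. Lemma 4.1 applies with $t=e_i$. The discriminant of $h-wg$ is nonzero at $w=0$, so $\operatorname{srank}\boldsymbol F_i(w)\le r_i$ for all but finitely many $w$.

Translate $w$ separately in each factor, so that the poles of each factor avoid the poles and exceptional values of all the others. Choose $w_0$ outside all these finite sets. The first term of (2) then has rank at most $\prod r_i$. Each of the $e_i$ terms belonging to factor $i$ has rank at most $\prod_{j\ne i}r_j$. The total matches Theorem 3.3.

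Letting $w\to\infty$ shows that the border rank is at most $\prod r_i$. The flattening given by $S_0$ in Theorem 3.3 shows the reverse inequality. □

For $n=1$ the theorem gives the known equalities $\operatorname{brank}\boldsymbol F=r$ and $\operatorname{rank}\boldsymbol F=\operatorname{srank}\boldsymbol F$ (see [18] for the latter). Formula (1) follows. In particular, rank is multiplicative on such a product if and only if at most one factor has positive excess.

**Corollary 4.4.** If $1\le\ell_i\le k_i/2$ for all $i$, then

$$
\operatorname{rank}\bigotimes_i\boldsymbol A(\ell_i,k_i)=\Big(1+\sum_i\frac{k_i-2\ell_i}{\ell_i+1}\Big)\prod_i(\ell_i+1).
$$

This agrees with the upper bounds of [5] when all $\ell_i=1$ and of [12] when $n=2$.

## 5. REAL DECOMPOSITIONS

### 5.1. A bound for all symmetric tensors

**Proposition 5.1.** If the $\boldsymbol F_i$ are real, then

$$
\operatorname{rank}_{\mathbb R}\bigotimes_i\boldsymbol F_i\le\Big(1+\sum_i\frac{k_i-r_i}{r_i}\Big)\prod_ir_i .
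$$

*Proof.* A factor with $r=1$ has real rank one and is kept constant. Consider a factor with $r\ge2$. Then $k\ge r$, and we can take $g$ real.

Choose pairwise nonproportional real linear forms $L_1,\dots,L_{r-1}$ with $L_1\nmid g$, such that $H=L_1^{k-r+1}L_2\cdots L_{r-1}$ satisfies $\boldsymbol F(L_jH)\ne0$ for every $j$. A generic choice works, because $\boldsymbol F(L^k)$ does not vanish identically. The equation $\boldsymbol F(L_0H)=0$ determines a nonzero real linear form $L_0$ up to scale, and it is proportional to none of the $L_j$. So $h=L_0L_1\cdots L_{r-1}$ has $r$ distinct real roots.

Replace $k-r$ copies of $L_1$ in $H$ by distinct nearby forms, and adjust $L_0$ continuously to keep $\boldsymbol F(L_0H)=0$. Proposition 2.2(b) gives a real decomposition with $k$ terms, and Lemma 4.1 applies with $t=k-r$. There is a $w_*>0$, common to all factors and all small perturbations, such that $h-wg$ has $r$ distinct real roots for real $|w|<w_*$. The poles $w_j$ tend to zero with the perturbation. Small translations make the poles of different factors distinct. With a small real $w_0$, formula (2) is then a real decomposition of the stated length. □

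### 5.2. Powers of the ℓ-out-of-k tensor

We now construct a complex decomposition of optimal length in which almost all terms are real. Fix $\ell\ge1$ and $k$, and put

$$
r=\ell+1,\quad a=k-\ell,\quad E=\lfloor\ell/2\rfloor,\quad D=k-2\ell-rE,\quad M=nE+1 .
$$

Assume $D\ge0$. By Corollary 4.4, the complex rank of $\boldsymbol A(\ell,k)^{\otimes n}$ is

$$
R=Mr^n+nDr^{n-1}.
$$

For $d\ge1$ let $C_d$ be the monic Chebyshev polynomial, defined by $C_d(2\cos\theta)=2\cos d\theta$. The roots of $C_r(y)=w$ are distinct for $w\neq\pm2$. For $w\in[-2,2]$ they are continuous real functions $y_1(w)\le\dots\le y_r(w)$ with values in $[-2,2]$.

Choose $\lambda_{ij}\in(-2,2)$, for $i\le n$ and $j\le D$, so that the values $C_r(\lambda_{ij})$ are distinct and differ from $\pm2$. Define

$$
\kappa_i=-\frac{1}{a+1}\sum_j\lambda_{ij},\qquad h_i(s)=C_r(s-\kappa_i),\qquad m_i(s)=\prod_j(s-\kappa_i-\lambda_{ij}).
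$$

The monic polynomial $h_i^{E+1}m_i$ has degree $a+1$, and its roots sum to zero. It therefore equals $s^{a+1}U_i(1/s)$ with $U_i(t)=1+O(t^2)$.

The polynomial part of $-h_i(s)\log U_i(1/s)$ is a real polynomial $b_i$ of degree at most $r-2$, and

$$
x_i(t):=\frac{b_i(1/t)}{h_i(1/t)}\equiv-\log U_i(t)\pmod{t^r}.\tag{3}
$$

Adding a constant to $b_i$ preserves (3). Power sums of degree less than $r$ of the roots of $h_i-w$ do not depend on $w$. We can thus choose the constant so that

$$
\sum_{s:\ h_i(s)=w}b_i(s)=0\quad\text{for all }w,\tag{4}
$$

where roots are counted with multiplicity.

As in [1, 5], the terms of the decomposition will lie on a curve. On the curve $h_1(s_1)=\dots=h_n(s_n)=w$ define

$$
S=\sum_ib_i(s_i),\qquad \sigma=\gamma+\sum_{j=0}^{M-1}\frac{S^j}{j!}\,C_{M-j}(w),
$$

where $\gamma$ is a real constant. Let $\mathcal P$ be the set of points of the curve at which $\sigma\prod_im_i(s_i)=0$. Write $\boldsymbol V(s)=\bigotimes_i(s_i,1)^{\otimes k}$.

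**Lemma 5.2.** For all but finitely many $\gamma$, the set $\mathcal P$ has exactly $R$ points, and $\boldsymbol A(\ell,k)^{\otimes n}$ is a complex linear combination of the tensors $\boldsymbol V(s)$, $s\in\mathcal P$.

*Proof.* We use a residue argument of the classical Euler–Jacobi type. Sum over the $r^n$ points above $w$ to define

$$
\boldsymbol\Phi(w)=\sum_s\frac{\boldsymbol V(s)}{\sigma\prod_ih_i'(s_i)m_i(s_i)} .
$$

This expression is symmetric in the roots of each $h_i-w$, so it is a rational function of $w$.

*The limit at infinity.* Put $z=1/w$ and $t_i=1/s_i$. On the curve, $S/w=\sum_ix_i(t_i)$. Hence $w^M/\sigma$ is the restriction of a function $\Psi(z,t)$ that is holomorphic near the origin, with

$$
\Psi(0,t)^{-1}=\sum_{j=0}^{nE}\frac1{j!}\Big(\sum_ix_i(t_i)\Big)^j .
$$

Since $x_i=O(t_i^2)$ and $2(E+1)\ge r$, all powers of $\sum x_i$ above the $nE$-th vanish modulo $(t_1^r,\dots,t_n^r)$. By (3),

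$$
\Psi(0,t)\equiv\prod_iU_i(t_i)\pmod{t_1^r,\dots,t_n^r}.\tag{5}
$$

Consider an entry of the tensor with $d_i$ zeros in block $i$. At this entry $\boldsymbol V(s)$ equals $\prod s_i^{d_i}$. Let $\eta_i(t)=1/h_i(1/t)$, which vanishes to order $r$ at zero. For a small fixed $\varepsilon$ and all large $w$, the same entry of $w\boldsymbol\Phi(w)$ equals

$$
\frac1{(2\pi\mathrm i)^n}\oint_{|t_1|=\dots=|t_n|=\varepsilon}\Psi(z,t)\prod_i\frac{t_i^{\,a-d_i-1}}{U_i(t_i)}\,\frac{\eta_i(t_i)}{\eta_i(t_i)-z}\,dt_i .
$$

Indeed, there is no pole at $t_i=0$, because $a-d_i-1+r=k-d_i\ge0$. At a root of $\eta_i=z$, the $i$-th factor has residue $s_i^{d_i}/(w^Eh_i'(s_i)m_i(s_i))$. Finally, $M-nE=1$.

As $z\to0$, the integral tends to the coefficient of $\prod t_i^{d_i-a}$ in $\Psi(0,t)/\prod U_i(t_i)$. We have $d_i-a<r$, so by (5) this coefficient is one if all $d_i=a$ and zero otherwise. Thus $w\boldsymbol\Phi(w)\to\boldsymbol A(\ell,k)^{\otimes n}$. It follows that $\boldsymbol A(\ell,k)^{\otimes n}$ is the sum of the residues of $\boldsymbol\Phi$ at its finite poles.

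*The finite poles.* We have $\sigma/w^M\to1$ on every branch at infinity. So $\sigma-\gamma$ is nonconstant on each component of the curve and has finitely many critical values. After excluding finitely many $\gamma$, the function $\sigma$ does not vanish above $\pm2$ or above any $C_r(\lambda_{ij})$, and all its zeros are simple.

The product of the values of $\sigma$ above $w$ is a polynomial in $w$ of degree $Mr^n$. Hence $\sigma$ has $Mr^n$ zeros. The polynomials $m_i$ contribute $nDr^{n-1}$ further simple zeros, all distinct. This gives $|\mathcal P|=R$.

Near $w=\pm2$, write $\boldsymbol\Phi(w)$ as a contour integral of $\boldsymbol V(s)/(\sigma\prod_im_i(s_i)(h_i(s_i)-w))$ over small fixed circles around the roots. This shows that $\boldsymbol\Phi$ is holomorphic there. Elsewhere the roots are analytic in $w$. A summand then has a pole only at a point $s\in\mathcal P$. This pole is simple, and its residue is a multiple of $\boldsymbol V(s)$. □

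**Lemma 5.3.** There is a $c_0>0$ depending only on $\ell$ and $k$ with the following property. For each $n$ and every sufficiently small $\gamma$ admitted by Lemma 5.2, at most $2r^2\exp(-c_0n)\,Mr^n$ points of $\mathcal P$ are nonreal. If $\ell=1$, all points are real.

*Proof.* The zeros of the $m_i$ lie above $(-2,2)$ and are real. If $\ell=1$, then $\sigma=w+\gamma$ and we are done. Assume $\ell\ge2$, so that $M>n$.

Above $[-2,2]$ the curve consists of $r^n$ real arcs $s_i=\kappa_i+y_{\nu_i}(w)$, indexed by $(\nu_1,\dots,\nu_n)\in\{1,\dots,r\}^n$. They are disjoint except for their endpoints. Call an arc good if $|S|\le M/4$ along its whole length.

*Most arcs are good.* Write $b_i(\kappa_i+y)=\sum_\alpha\beta_{i\alpha}y^\alpha$. The coefficients are fixed polynomial functions of $\lambda_{i1},\dots,\lambda_{iD}$. Hence $|\beta_{i\alpha}|\le B$ for a constant $B>0$ depending only on $\ell,k$. By (4),

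$$
S=\sum_{\alpha,\nu}y_\nu(w)^\alpha Z_{\alpha\nu},\qquad Z_{\alpha\nu}=\sum_i\beta_{i\alpha}\Big(\mathbf 1[\nu_i=\nu]-\frac1r\Big).
$$

So $|S|\le r2^r\max|Z_{\alpha\nu}|$ along the arc. For a uniformly random arc, Hoeffding's inequality gives

$$
\Pr(|Z_{\alpha\nu}|>\tau)\le2\exp\big(-2\tau^2/(nB^2)\big).
$$

Take $\tau=n/(4r2^r)$ and sum over $\alpha,\nu$. The fraction of arcs that are not good is at most $2r^2\exp(-c_0n)$.

*A good arc contains $M$ zeros of $\sigma$.* We count sign changes by following a complex argument, as is customary for Bernstein–Szegő polynomials. Put $w=2\cos\theta$ and $\zeta=S\exp(-\mathrm i\theta)$ for $0\le\theta\le\pi$. Define $\rho$ by

$$
\sum_{j<M}\zeta^j/j!=(1+\rho)\exp\zeta .
$$

The integral form of Taylor's remainder gives

$$
|\rho|\le\frac{|\zeta|^M\exp|\zeta|}{M!}\le\Big(\frac{\exp(5/4)}4\Big)^M<1 .
$$

Now $\sigma-\gamma$ is twice the real part of the nonzero number $(1+\rho)\exp(\mathrm iM\theta+\zeta)$. A continuous argument of this number is

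$$
M\theta-S\sin\theta+\arg(1+\rho).
$$

At both endpoints $\rho$ is real, so the argument runs from $0$ to $M\pi$. Thus $\sigma-\gamma$ has strictly alternating signs at $M+1$ points of the arc. For small $\gamma$ the same holds for $\sigma$, which gives $M$ zeros in the interior of the arc.

Since $\sigma$ has $Mr^n$ zeros in total, the bound follows. □

**Theorem 5.4** (Real rank of powers)**.** Let $\ell\ge1$ and $k\ge2\ell+(\ell+1)\lfloor\ell/2\rfloor$. There are constants $C,c>0$, depending only on $\ell$ and $k$, such that for all $n\ge1$

$$
1\le\frac{\operatorname{rank}_{\mathbb R}\boldsymbol A(\ell,k)^{\otimes n}}{(\ell+1)^{n-1}\big(\ell+1+n(k-2\ell)\big)}\le1+C\exp(-cn).
$$

For $\ell=1$ the ratio equals one. The same statements hold for real blockwise symmetric decompositions.

*Proof.* The denominator is the complex rank $R$, which gives the lower bound.

For the upper bound, take the real part of the decomposition in Lemma 5.2. A real point gives one real term. For a nonreal point $s=s'+\mathrm is''$, the tensor $\boldsymbol V(s'+\tau s'')$ is a polynomial in $\tau$ of degree at most $nk$. Its value at $\tau=\mathrm i$ is therefore a linear combination of its values at $nk+1$ real arguments. So each nonreal point costs at most $nk$ additional real terms.

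Since $Mr^n\le R$, Lemma 5.3 bounds the total by $R\,(1+2nkr^2\exp(-c_0n))$, and by $R$ if $\ell=1$. Take $c=c_0/2$. □

**Example 5.5.** For $\boldsymbol A(2,7)$ we have $h_i(s)=s^3-3s$, $m_i=1$ and $b_i(s)=6s$. One tensor has complex rank 6 and real symmetric rank 7. Proposition 5.1 bounds the real rank of the $n$-th power by $(1+4n/3)\,3^n$. By Theorem 5.4 it is $(1+n)\,3^n$ up to an exponentially small relative error.

## 6. TENSORS FOR NOISY INPUTS AND SHARED PARENTS

The noisy tensor $\boldsymbol N(\ell,k,p,q)$ of [16] arises from $\boldsymbol A(\ell,k)$ by applying a real matrix of determinant $p+q-1$ in every mode. For $p+q\ne1$, Corollary 4.4 and Theorem 5.4 therefore hold for noisy tables without change.

Now consider a bipartite graph $\mathcal G$ with $n$ observed counts. Each count has $k$ parents, and each parent has at most $\Delta$ children. Let $\boldsymbol T_{\mathcal G}$ be obtained from $\boldsymbol A(\ell,k)^{\otimes n}$ by merging the modes that belong to the same parent.

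Suppose each parent has a finite state set and sends its children bits whose joint distribution depends on its state, independently of the other parents. The likelihood that all counts equal $\ell$ is then obtained from $\boldsymbol T_{\mathcal G}$ by applying a matrix in every mode. It equals $\boldsymbol T_{\mathcal G}$ when the state of a parent is the vector of bits that it sends. Thus $\operatorname{rank}\boldsymbol T_{\mathcal G}$ is the largest rank of any such likelihood.

**Lemma 6.1.** Let $\mathcal A=\mathbb C[t_1,\dots,t_n]/(t_1^{\ell_1+1},\dots,t_n^{\ell_n+1})$ and $\omega=\prod t_i^{\ell_i}$. Assign to each mode $j$ a monomial $u_j$ dividing $\omega$, and let the states of this mode be the monomials dividing $u_j$. Let $\boldsymbol T$ equal one when the product of the states is $\omega$, and zero otherwise. Suppose $S',S''$ are disjoint sets of modes such that $\omega$ divides both $\prod_{j\in S'}u_j$ and $\prod_{j\in S''}u_j$ as polynomials. Then

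$$
\operatorname{rank}\boldsymbol T\ge\dim\mathcal A+\sum_{j\notin S'\cup S''}\dim\mathcal A/(u_j).
$$

*Proof.* Let $S$ contain $S'$ and be disjoint from $S''$. A slice obtained by fixing the states in $S$ depends only on their product, and it is zero unless this product divides $\omega$. Every divisor of $\omega$ occurs, thanks to $S'$. The corresponding slices are nonzero, thanks to $S''$, and they have disjoint supports. Hence $M_S\cong\mathcal A$, and fixing the state $\mu$ of a further mode outside $S''$ acts as multiplication by $\mu$.

Order the states of such a mode $j$ by decreasing degree. The first state contributes the ideal $(u_j)$ to the sum in Definition 3.1. Let $\mu$ be a later state, and let $\varphi$ be annihilated by all earlier states. If $t_i$ has a smaller exponent in $\mu$ than in $u_j$, then $t_i\mu\varphi=0$. So every monomial of $\mu\varphi$ contains $t_i^{\ell_i}$. It follows that $\mu\varphi\in(u_j)$, and the defect is $\dim\mathcal A/(u_j)$. Apply Lemma 3.2 with $S_0=S'$. □

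**Theorem 6.2** (Shared parents)**.** If $\ell\ge1$ and $k\ge2\ell+6\Delta$, then for every such graph $\mathcal G$

$$
1+n\,\frac{k-2\ell-6\Delta}{\ell+\Delta}\ \le\ \frac{\operatorname{rank}\boldsymbol T_{\mathcal G}}{(\ell+1)^n}\ \le\ 1+n\,\frac{k-2\ell}{\ell+1}.
$$

*Proof.* Merging modes cannot increase rank, so Corollary 4.4 gives the upper bound.

For the lower bound we use the Beck–Fiala theorem [2]. It states that if every element lies in at most $\Delta$ sets, then weights in $[0,1]$ can be rounded to $\{0,1\}$ so that the weight of every set changes by at most $\Delta$.

Round the constant weight $(\ell+\Delta)/k$ on the parents. This gives a set $S'$ containing between $\ell$ and $\ell+2\Delta$ parents of each count. On the remaining parents use the weight $(\ell+\Delta)/(k-\ell-2\Delta)\le1$. Its total at each count lies between $\ell+\Delta$ and $\ell+3\Delta$. Rounding gives a set $S''$ containing between $\ell$ and $\ell+4\Delta$ parents of each count.

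Apply Lemma 6.1, with $u_j$ the product of the variables of the children of $j$. For a parent with $d$ children,

$$
\frac{\dim\mathcal A/(u_j)}{(\ell+1)^n}=1-\Big(1+\frac1\ell\Big)^{-d}\ge\frac d{\ell+d}\ge\frac d{\ell+\Delta}.
$$

The numbers $d$ of the parents outside $S'\cup S''$ sum to at least $n(k-2\ell-6\Delta)$. □

**Remark 6.3.** If all parents are shared, $\boldsymbol T_{\mathcal G}$ is the Kronecker power of $\boldsymbol A(\ell,k)$. For $1\le\ell\le k/2$, Lemma 6.1 then gives the lower bound $(\ell+1)^n+(k-2\ell)\big((\ell+1)^n-\ell^n\big)$. For $\ell=1$ this is the bound of [7], which was improved in [19].

**Corollary 6.4.** Let $\boldsymbol T_i$ represent the relation $x_1+\dots+x_{k_i}=\ell_i$ on $\{0,\dots,m_i\}^{k_i}$, where $m_i$ divides $\ell_i$ and $1\le\ell_i\le k_im_i/2$. Then the rank of $\bigotimes_i\boldsymbol T_i$ is given by Corollary 4.4 with $k_im_i$ in place of $k_i$.

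*Proof.* For the upper bound, encode a value $x$ by $m_i$ bits of which the first $x$ are ones. For the lower bound, use Lemma 6.1 with $u_j=t_i^{m_i}$ for the modes of table $i$. Put $\ell_i/m_i$ of these modes in each of $S'$ and $S''$. Each remaining mode contributes $m_i\prod_{i'\ne i}(\ell_{i'}+1)$. □

## 7. AN APPLICATION IN PROBABILISTIC INFERENCE

Identity (2) remains valid when arguments of different tables are identified, so it can be inserted into any Bayesian network. Each summand is a product of tables of ranks at most $r_i$. It can therefore be propagated on the same junction tree, with hidden variables of the same sizes, as the approximation in [16].

Adding the results gives the exact probability of the evidence and the exact unnormalized marginals. This takes at most $1+\sum e_i$ propagations over $\mathbb C$, or $1+\sum(k_i-r_i)$ over $\mathbb R$. The general principle of interpolating tensor network contractions appears in [10]. What Theorem 4.3 adds is that, for disjoint parents, the total number of complex rank-one terms cannot be reduced.

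Table 1 shows the sizes for ten Minesweeper observations with eight neighbors each and disjoint neighborhoods.

**Table 1.** Numbers of rank-one terms for $\boldsymbol A(\ell,8)^{\otimes10}$.

| $\ell$ | border rank | complex rank | real, by Proposition 5.1 | separate complex decompositions |
|---|---|---|---|---|
| 1 | 1 024 | 31 744 | 31 744 | 1 073 741 824 |
| 2 | 59 049 | 846 369 | 1 043 199 | 282 475 249 |
| 3 | 1 048 576 | 6 291 456 | 11 534 336 | 60 466 176 |

These statements assume exact arithmetic, and we have not analyzed rounding errors. The lower bounds concern rank-one decompositions and do not apply to all inference algorithms.

## 8. CONCLUSIONS

For symmetric tables with binary parents, the relative price of an exact complex decomposition is additive over the factors of a tensor product. For powers of $\boldsymbol A(\ell,k)$ with $k\ge2\ell+(\ell+1)\lfloor\ell/2\rfloor$, restricting to real numbers adds only an exponentially small fraction to this price.

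Two questions remain open. For smaller $k$, we know only that the real rank lies between the values in Corollary 4.4 and Proposition 5.1. For shared parents, the bounds of Theorem 6.2 separate when $\Delta$ is comparable to $\ell$ or larger. This range includes the Kronecker powers of W states.
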